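# The Price of Distrust in Multi-Agent Gaussian Bandits with Shared Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the team bandit of Chakraborty, Chua, Das and Juba, $m$ agents play $n$ Gaussian arms for a known number $T$ of epochs. A broadcast costs a pull, and agents who pull the same arm in the same epoch receive the same reward. We ask how small the regret of an honest team can be if its protocol must protect any $h$ members against fabricated broadcasts by the rest. Agents are labelled and their pulls are private.

We determine the optimal coefficient of $\ln T$ on every instance with a unique best arm whose mean is below the known upper limit. The matching protocol uses correlated private seeds, and with independent seeds we come within a factor $16/7$. An arm with gap $\Delta$ contributes $\Theta\big(\frac{\sigma^2}{\Delta}+\frac mh\frac{\sigma^2}{\sigma+\Delta}\big)$ to the coefficient. With independent rewards it would contribute at least $\frac mh\frac{2\sigma^2}{\Delta}$.

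For $m>n$ and large $T$, a second protocol gives each member of an honest team worst-case regret $O(\sigma\sqrt{T\ln n})$. It also guarantees $O(\sigma\sqrt{nT})$ to an agent whose teammates all lie. This pair of guarantees is impossible with independent rewards.

**Keywords:** multi-agent systems, ad hoc teamwork, multi-armed bandits, regret lower bounds, Byzantine agents

## 1 Introduction

An agent that joins an ad hoc team wants to learn from its teammates, but it did not build them and cannot be sure that their reports are true. If it believes them, it may be misled for the rest of the task. If it repeats all their experiments, it gains nothing from the team.

Chakraborty et al. [3] model ad hoc teamwork as a multi-armed bandit (MAB) in which an agent may give up a pull to broadcast its last reward. They analyze a central controller with full information, and show experimentally that a decentralized team can approach it. Their agents accept every broadcast as true. We study how far both results can be improved once that trust is withdrawn.

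The answer depends on a distinctive feature of their model: agents who pull the same arm in the same epoch receive the *same* reward. In [3] this makes a duplicate pull worthless for learning. But a duplicate pull made in secret is an audit. To shift the apparent mean of an arm by a small amount $\Delta$, a teammate must falsify a fraction of order $\Delta/\sigma$ of its reports. About $\sigma/\Delta$ audits expose this, whereas estimating the mean afresh takes about $\sigma^2/\Delta^2$ pulls.

We first prove a lower bound for all protocols that are safe against liars, on instances whose best mean is below the known upper limit. It has the form of the Lai–Robbins bound, with a new quantity in place of the Kullback–Leibler divergence. When the best arm is unique, we match the bound exactly using correlated seeds, and within a factor $16/7$ using independent seeds.

For a fixed team, the ratio of our coefficient to that of a central controller tends to one as the gaps shrink. For fixed gaps and a growing team, the coefficient per agent tends to at most $\sqrt{2\pi}\,\sigma(n-1)$, even if no agent trusts any other. Finally, for $m>n$ and long horizons, such a team attains the optimal worst-case rate of a fully informed controller. All our protocols assume labelled agents and private pulls.

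### 1.1 Related Work

A trusting team can match the Lai–Robbins bound [9] in total with little communication [16]. Awerbuch and Kleinberg [2] studied dishonest teammates in a non-stochastic bandit with free communication. For stochastic bandits, Vial et al. [15] obtain regret $O((m-h+n/h)\ln T/\Delta)$ per honest agent by blocking unreliable recommenders. Zhu et al. [17] improve on non-cooperative UCB1 when each agent has at least $3f+1$ neighbors, of which at most $f$ lie. Shi [14] considers corrupted feedback with a budget of verified observations.

The agents in [15, 17] observe separate reward streams. Proposition 1 shows that with independent streams a factor $m/h$ over the Lai–Robbins bound is unavoidable, and our protocols go below that barrier when gaps are small. The objectives also differ. Those papers seek a gain during an attack. We optimize the regret when nobody attacks, and guarantee single-agent performance otherwise.

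Several of our tools are borrowed. The saving from checking reports instead of re-estimating is familiar from election audits [12] and from the verification of learning [5]; see [4] for the verification of bandit strategies. Clipped likelihood ratios go back to Huber [7], and the duality between a least favorable law and an optimal test statistic underlies safe testing [6]. We also use the phase structure of double explore-then-commit [8], commitments from pre-distributed randomness [13], and phased elimination [1]. Our contribution is the optimal team constant, the matching attack and protocol, and the worst-case separation.

## 2 Formal Problem Description

There are $n\ge2$ arms, $m\ge2$ labelled agents and a known horizon $T$. Arm $i$ generates $r_{i,t}\sim\mathcal N(\mu_i,\sigma^2)$ in epoch $t$, independently across arms and epochs. The agents know $\sigma$ and an interval $[\mu_{\min},\mu_{\max}]\subset(0,\infty)$, of length $R_\mu$, that contains the means. Write $\mu^*=\max_i\mu_i$, $\Delta_i=\mu^*-\mu_i$ and $d_i=\Delta_i/\sigma$.

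In each epoch an agent either pulls an arm $i$ and receives $r_{i,t}$, or receives nothing and broadcasts its arm and reward from the previous epoch. A broadcast and its sender's label are visible to everyone from the next epoch on. Pulls are private.

A *protocol* specifies, for each $T$, how every agent acts as a function of its observations, the broadcasts and a private random seed. Seeds are independent of the rewards. We call the seeds *correlated* when their joint law is arbitrary, as when they are dealt before play by a trusted device that knows nothing about $\mu$.

The regret $R_j(T)$ of agent $j$ is $T\mu^*$ minus its expected total reward, so a broadcast costs $\mu^*$. The *team regret* $R(T)$ is $\sum_jR_j(T)$ when everyone follows the protocol.

In an *attack*, a set $H$ of $h\ge1$ agents follows the protocol without being told $H$, and an adversary controls the others. The adversary knows $\mu$, the seeds of its own agents, all broadcasts and the past rewards of all arms. Its agents may broadcast arbitrary pairs at any time. It does not see the seeds or pulls of $H$.

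A protocol is **$h$-safe** if, for every $\mu$, every $H$ of size $h$, every $j\in H$ and every $\varepsilon>0$,
$$\sup_{\text{adversaries}}R_j(T)=o(T^\varepsilon).$$
Thus $h=m$ means full trust and $h=1$ means none. We put $\rho=h/m$.

## 3 Limits of Safe Multi-Agent MAB

Fix $d>0$. Let $P=\mathcal N(0,1)$ and $Q=\mathcal N(d,1)$ have densities $p$ and $q$, and let $\ell(x)=\ln\frac{p(x)}{q(x)}=d^2/2-dx$. With $\Phi$ the standard normal distribution function, set
$$K=\mathbb E_P\,\ell=\frac{d^2}2,\qquad K_+=\mathbb E_P\,\ell_+=\frac{d^2}{2}\Phi(d/2)+d\,p(d/2).$$
For $a\in[0,1]$, define the *audit divergence*
$$D(a)=\inf_y\ \mathbb E_P\Big[\ln\frac py+a\Big(\ln\frac yq\Big)_+\Big],\tag{1}$$
where $y$ ranges over positive probability densities. Think of a liar who turns rewards of law $Q$ into reports of density $y$, hoping that they pass for $P$. The first term is the evidence against it in the reports. The second is the additional evidence when each report is audited with probability $a$.

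A *design* is the law $\pi$ of a random nonempty set $S$ of agents, invariant under permutations of the agents. We call $S$ a *crew*. For a fixed $H$ of size $h$, let
$$a_s=\Pr\big(S\cap H\ne\emptyset\ \big|\ |S\setminus H|=s\big),$$
with $a_s=1$ if the condition has probability zero. Note that $a_0=1$. Define
$$I(\pi)=\mathbb E\,D\big(a_{|S\setminus H|}\big),\qquad J(d)=\max_\pi\frac{I(\pi)}{\mathbb E|S|}.\tag{2}$$
A design is determined by the law of $|S|$, so this is a maximization over $m$ numbers.

**Theorem 1.** *For every $h$-safe protocol, even with correlated seeds, and every $\mu$ with $\mu^*<\mu_{\max}$,*
$$\liminf_{T\to\infty}\frac{R(T)}{\ln T}\ \ge\ \sum_{i:\Delta_i>0}\frac{\Delta_i}{J(d_i)}.$$

All complete proofs are in the appendix.

*Proof sketch.* Raise arm $i$ until it is best. The corrupt agents run the protocol on fake rewards, maximally coupled to the real ones. When $s$ of them pull the arm, the fake reward has the density that minimizes (1) at $a_s$. For some $H$, each pull by the team then yields on average at most about $J(d_i)$ nats of evidence, while safety requires $\ln T$. □

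## 4 Decentralized MAB With Secret Audits

Our test comes from the solution of (1). For $a<1$ and $z\in[-\infty,\infty)$, let
$$f_a(z)=\min\Big\{\max\{e^z,\lambda\},\frac{\lambda}{1-a}\Big\},\qquad g_a(z)=\max\{e^z,\lambda\},\tag{3}$$
where $\lambda\in[1-a,1]$ is chosen so that $\mathbb E_P[1/f_a(\ell)]=1$. Such a $\lambda$ exists by continuity, since $f_a\le1$ when $\lambda=1-a$ and $f_a\ge1$ when $\lambda=1$. Put $f_1(z)=g_1(z)=e^z$.

We describe the protocol for large $T$. Let $\Lambda=\ln T$, $\eta=\Lambda^{-1/8}$ and $\gamma=1/\ln\Lambda$.

**Step 1: Pilot.** The agents pull every arm $\lceil\sqrt\Lambda\rceil$ times in lockstep. Since rewards are shared, they obtain the same empirical means $\hat\mu_i$ and the same empirically best arm $b$ without communicating.

**Step 2: Calibration.** All agents pull $b$ for $\lceil\Lambda^2\rceil$ more epochs, with average reward $\hat\theta$. For $i\ne b$, let $\hat d_i$ be the largest multiple of $\eta$ not exceeding $(\hat\theta-\hat\mu_i)/\sigma-\eta$. If some $\hat d_i\notin[\eta,1/\eta]$, everyone *goes solo*, as defined below. Otherwise all quantities for arm $i$ are computed with $d=\hat d_i$.

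**Step 3: Secret crews.** For each $i\ne b$, take a design $\pi$ attaining (2), and reserve $\nu_i=\lceil(1+\sqrt\gamma)\Lambda/I(\pi)\rceil$ epochs, called *slots*. Each slot $t$ has an independent crew $S_t\sim\pi$. An agent's seed tells it only which crews it belongs to; we call this its *schedule*.

The crew pulls $i$ and everyone else pulls $b$. Crew members compute $x_t=(r_{i,t}-\hat\mu_i)/\sigma$. They record the *score* $z_t$, which is the largest element of $\{-\infty\}\cup(\gamma\mathbb Z\cap[-1/\gamma,1/\gamma])$ not exceeding $\ell(x_t)$.

**Step 4: Sealed reports.** Each agent writes a fixed-length bit string with one entry per slot: its score, or a blank if it was not in the crew. It adds a private uniform pad modulo 2 and transmits the result.

**Step 5: Opening.** After Step 4 ends, each agent $k$ transmits its *card* $c_k$, consisting of its schedule and pad. It also transmits a password $W_{kj}(c_k)$ for every $j\ne k$. Here $W_{kj}$ is an independent uniformly random function from cards to strings of $\lceil\log_2T\rceil$ bits. The seed of $j$ contains the whole function, while the seed of $k$ contains only its value at $c_k$. The seeds hold independent copies of all this material for each of the finitely many values of $(b,\hat d)$.

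**Step 6: Test.** Agent $j$ checks the formats and its passwords, and removes the pads. It checks that in every slot all crew members report the same score $z_t$. For each $i\ne b$ and each $H\ni j$ of size $h$, it computes
$$E_{H,i}=\prod_{\text{slots }t\text{ of arm }i}e_t,\qquad e_t=\begin{cases}g_{a}(z_t)&\text{if }S_t\cap H\ne\emptyset,\\ f_{a}(z_t)&\text{otherwise,}\end{cases}\qquad a=a_{|S_t\setminus H|}.$$
If all checks pass and every $E_{H,i}\ge T$, it *commits* to $b$ for the remaining epochs. Otherwise it goes solo.

**Going solo.** The agent runs the asymptotically optimal UCB algorithm of [11, Theorem 8.1] from its beginning. When UCB requests an arm, the agent supplies its own earliest unused reward from that arm, and pulls the arm only if none is left.

**Message broadcasting.** Bits are carried by timing. To send $u=\lfloor\log_2\Lambda\rfloor$ bits, an agent pulls $b$ throughout a window of $2^{u+1}$ epochs, except for one broadcast at an even position chosen by the bits. Every broadcast is thus a truthful message in the format of [3].

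**Independent seeds.** Without a dealer, we change the protocol as follows.

- The agents take turns as the *reporter* of a slot. The reporter pulls $i$, and every other agent joins it independently with probability $\alpha$.
- In Step 4 the reporters transmit their scores openly. In Step 5 everyone transmits its schedule and remaining scores. There are no pads or passwords.
- In Step 6, $a=1$ if the reporter is in $H$, and $a=1-(1-\alpha)^h$ otherwise.

We choose $\alpha$ to attain
$$J_{\rm ind}(d)=\max_{\alpha\in[0,1]}\frac{\rho K+(1-\rho)D\big(1-(1-\alpha)^h\big)}{1+(m-1)\alpha}.\tag{4}$$
The numerator replaces $I(\pi)$, and $\nu_i$ is rounded up to a multiple of $m$.

**Theorem 2.** *Both protocols are $h$-safe. More precisely, for every $\mu$ and uniformly over attacks, each $j\in H$ has*
$$R_j(T)\le\sum_{i:\Delta_i>0}\frac{2\sigma^2}{\Delta_i}\ln T+o(\ln T).\tag{5}$$
*If the best arm is unique, the protocol with correlated seeds has*
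$$\limsup_{T\to\infty}\frac{R(T)}{\ln T}\le\sum_{i:\Delta_i>0}\frac{\Delta_i}{J(d_i)}.$$
*The protocol with independent seeds satisfies the same bound with $J_{\rm ind}$ in place of $J$.*

The coefficient in (5) is the optimal one for a lone agent. To first order, an agent therefore risks nothing by joining the team.

*Proof sketch.* A liar must fix its reports before learning which slots were audited. The clipping in (3) ensures that a lie never increases the expectation of $e_t$. Hence $\mathbb E\,E_{H,i}\le1$ when arm $i$ beats $b$, provided that the calibration is accurate and no card is forged, and counting a failed check as zero. In an honest run, $\ln E_{H,i}$ grows by about $I(\pi)$ per slot. □

## 5 Comparison With the Centralized Benchmark

**Fixed instances.** The optimal coefficient for a central controller is the Lai–Robbins coefficient $\sum_i\Delta_i/K(d_i)$. The next theorem compares $J$ with $K$.

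**Theorem 3.** *For all $1\le h\le m$ and $d>0$,*
$$\tfrac7{16}D(\rho)\le J_{\rm ind}\le J\le D(\rho),\qquad \tfrac1{33}\min\{K,\rho K_+\}\le D(\rho)\le\min\{K,\rho K_+\}.$$
*Both $J$ and $J_{\rm ind}$ are asymptotic to $K$ as $d\to0$ with $m,h$ fixed. Both are asymptotic to $\rho K_+$ as $m\to\infty$ with $d,h$ fixed.*

The definition of $K_+$ gives
$$\max\{K,\ d/\sqrt{2\pi}\}\le K_+\le K+d/\sqrt{2\pi}.\tag{6}$$
So, with universal constants,
$$\frac{\Delta}{J(\Delta/\sigma)}=\Theta\Big(\frac{\sigma^2}{\Delta}+\frac mh\cdot\frac{\sigma^2}{\sigma+\Delta}\Big).$$
The team pays the $1/\Delta$ term only once. For $h=1$ and $m\to\infty$, the coefficient per agent tends to $\sum_i\Delta_i/K_+(d_i)\le\sqrt{2\pi}\,\sigma(n-1)$, however small the gaps are.

**Worst case.** Theorem 1 of [3] bounds the controller's cumulative hindsight regret per agent by $O\big((R_\mu+\sigma)\sqrt{T\ln(nT)\ln n}\big)$, with high probability. For long horizons, a better rate is attainable in expectation with no controller and no trust.

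**Theorem 4.** *Let $m>n$ and $\Gamma=\mu_{\max}n^2\ln^3\big(nT(2+R_\mu/\sigma)\big)$. There is a protocol with independent seeds such that, for all $\mu$ and with universal constants:*

*(a) if everyone follows it, every agent has $R_j(T)=O(\sigma\sqrt{T\ln n}+\Gamma)$;*

*(b) an agent that follows it has $R_j(T)=O(\sigma\sqrt{nT}+\Gamma)$, whatever the other $m-1$ agents do.*

Expected hindsight regret exceeds $R_j(T)$ by at most $\sigma\sqrt{2T\ln n}$, so it also obeys (a). When all means are equal, it is at least $\sigma\sqrt T$ times the expected maximum of $n$ standard Gaussians, even with full information. In this sense the leading term in (a) has optimal order.

*Proof sketch.* Reporters announce the means of blocks of epochs, and arms are eliminated using the medians of these reports. The other agents pull a random surviving arm in each block, which audits every reporter at rate at least $1/n$. A reporter who escapes detection has, with high probability, falsified too few blocks to move a median far. □

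Both gains depend on the shared rewards.

**Proposition 1.** *Suppose instead that each pull by each agent yields an independent reward.*

*(a) If $\mu^*<\mu_{\max}$, every $h$-safe protocol has $\liminf R(T)/\ln T\ge\frac mh\sum_{i:\Delta_i>0}2\sigma^2/\Delta_i$.*

*(b) Suppose that a protocol guarantees regret at most $B\le R_\mu T/32$ to any agent that follows it, for all $\mu$ and whatever the others do. Then on some instance every member of an honest team has regret at least $\sigma^2(n-1)T/(50B)$.*

With independent rewards and large $T$, guarantee (b) of Theorem 4 therefore forces regret $\Omega(\sigma\sqrt{nT})$ on each member of an honest team.

## 6 Conclusion

Duplicate pulls, which carry no information for a trusting team, determine the cost of distrust in the model of [3]. With correlated seeds, we found this cost exactly at order $\ln T$, on instances with a unique best arm and $\mu^*<\mu_{\max}$. For $m>n$ and long horizons, distrust does not change the order of the worst-case regret. We have not determined the exact constant for independent seeds, or the smallest possible additive term in Theorem 4. Theorems 2 and 4 also use different protocols, and it would be useful to have one protocol with both guarantees.

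## Appendix: Proofs

The proofs use Lemma 1, which is stated and proved at the end.

### Proof of Theorem 1

Fix $T$ and an arm $i$ with $\Delta_i>0$. Choose $d>d_i$ with $\mu_i+\sigma d\le\mu_{\max}$, and obtain $\mu'$ from $\mu$ by setting $\mu_i'=\mu_i+\sigma d$. On the scale $(r-\mu_i)/\sigma$, arm $i$ has law $P$ under $\mu$ and law $Q$ under $\mu'$.

Let $S_t$ be the set of agents that pull $i$ in epoch $t$. In the honest run under $\mu$, put $\nu=\sum_t\Pr(S_t\neq\emptyset)$. Let $\pi$ be the design with
$$\Pr(|S|=k)=\frac1\nu\sum_t\Pr(|S_t|=k)\qquad(1\le k\le m),$$
or any design if $\nu=0$. The team's expected number of pulls of $i$ is $N_i=\nu\,\mathbb E|S|$. Take the numbers $a_s$ of this design, and let $y_s=p/f_{a_s}(\ell)$. This is a probability density, and $p/\min\{q,y_s\}=g_{a_s}(\ell)$.

*The attack.* Fix $H$ and let the true means be $\mu'$. The corrupt agents run the protocol, with one change. When $s\ge1$ of them pull $i$ and the reward is $x$, they all act as if they had received $x'$. Here $x'=x$ with probability $\min\{1,y_s(x)/q(x)\}$, and otherwise $x'$ is drawn with density proportional to $(y_s-q)_+$. Then $x'$ has density $y_s$, and the law of $(x,x')$ restricted to the diagonal has density $\min\{q,y_s\}$.

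*The divergence.* The *record* consists of all seeds and all rewards received, with fake rewards in place of real ones for corrupt agents. Let $\mathbf P$ be its law in the honest run under $\mu$, and $\mathbf Q_H$ its law under the attack. In both cases the actions are the same function of the past record. The seeds and the other arms contribute nothing to $\mathrm{KL}(\mathbf P\|\mathbf Q_H)$. By the chain rule, with $s=|S_t\setminus H|$, epoch $t$ contributes:

- $0$ if $S_t=\emptyset$;
- $\mathbb E_P\ln(p/y_s)=\mathbb E_P\ln f_{a_s}(\ell)$ if only corrupt agents pull $i$;
- $\mathbb E_P\ln g_{a_s}(\ell)$ if $S_t\cap H\ne\emptyset$.

In the last case, if $s\ge1$, the honest law of $(x,x')$ lies on the diagonal and has density $p$ there. If $s=0$, the contribution is $K=\mathbb E_P\ln g_1(\ell)$.

Now average over all $H$ of size $h$. The law $\mathbf P$ does not depend on $H$. Also, $|S\cap H|$ has the same law whether $S$ is fixed and $H$ is uniform, or $H$ is fixed and $S$ is uniform of the given size. By Lemma 1(i), the average divergence is $\nu I(\pi)\le J(d)N_i$. Fix an $H$ with $\mathrm{KL}(\mathbf P\|\mathbf Q_H)\le J(d)N_i$.

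*The conclusion.* Take $j\in H$, and let $A$ be the event that $j$ pulls $i$ at least $T/2$ times. Its regret is at least $\Delta_i\mathbf P(A)T/2$ in the honest run, and at least $(\mu_i'-\mu^*)\mathbf Q_H(A^c)T/2$ under the attack. Following the protocol is one possible attack, so safety makes both quantities $o(T^\varepsilon)$, uniformly over the finitely many pairs $(H,j)$. The Bretagnolle–Huber inequality [11, Theorem 14.2] states that
$$\mathbf P(A)+\mathbf Q_H(A^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbf P\|\mathbf Q_H)}.\tag{7}$$
Hence $\liminf N_i/\ln T\ge1/J(d)$. Let $d\downarrow d_i$, using Lemma 1(iii), and apply $R(T)\ge\sum_i\Delta_iN_i$. □

### Proof of Theorem 2

We treat correlated seeds first. Implied constants may depend on $\mu,\sigma,m,n$, but not on the adversary. Until Step 6, an honest agent's actions do not depend on anyone else's.

*Overhead.* Let $G$ be the event that $|\hat\mu_i-\mu_i|\le\sigma\eta/2$ for all $i$ and $|\hat\theta-\mu_b|\le\sigma\eta/2$. Then $\Pr(G^c)=O(e^{-\Lambda^{1/4}/8})$. The design with $|S|=1$ shows that $J\ge\rho K$. Since $I(\pi)\ge J(\hat d_i)\ge\rho\eta^2/2$, Steps 1–5 always last at most $\Lambda^{O(1)}$ epochs. They therefore contribute $o(1)$ to the regret on $G^c$.

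On $G$, for large $T$, the arm $b$ is a best arm. If another arm $i$ ties with it, then $\hat d_i\le0$ and everyone goes solo after Step 2. Otherwise $|\hat d_i-d_i|\le3\eta$ and $\nu_i=O(\Lambda)$. A score takes $O(\ln\ln\Lambda)$ bits, so each agent broadcasts $O(\Lambda\ln\ln\Lambda/\ln\Lambda)=o(\Lambda)$ times.

Let $n_{ij}$ be the number of pulls of a suboptimal arm $i$ by agent $j$ in Steps 1–5. Suppose that the best arm is unique, and condition on data from Steps 1–2 that satisfy $G$. By the continuity of $J$, the count $n_{ij}$ has
$$\text{mean }(1+o(1))\frac{\Lambda}{mJ(d_i)}\quad\text{and variance }O(\Lambda).\tag{8}$$

*Wrong commitments.* Fix an attack, its honest set $H$ and an agent $j\in H$. We show that $j$ commits to a suboptimal arm with probability $O(1/T)$.

First, $\Pr(\hat\theta-\sigma\eta>\mu_b)\le e^{-\Lambda^{7/4}/2}=o(1/T)$. Second, for a corrupt $k$, the values $W_{kj}(c)$ with $c\ne c_k$ are uniform and independent of everything the adversary sees before Step 6. So $j$ accepts a false card with probability at most $m/T$.

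Condition on data from Steps 1–2 for which Step 3 is reached, $b$ is suboptimal and $\hat\theta-\sigma\eta\le\mu_b$. Let $i$ be a best arm. Then $\hat\mu_i+\sigma\hat d_i\le\mu_b<\mu_i$. So in the slots of arm $i$, the $x_t$ are independent $\mathcal N(d',1)$ variables with $d'\ge\hat d_i$.

Let $\mathcal G$ be generated by all rewards, the corrupt seeds, the adversary's own randomness and the honest strings of Step 4. It determines everything the adversary does through Step 4. The pads make the honest strings uniform, and jointly independent of the crews and the other generators of $\mathcal G$. The corrupt seeds reveal nothing about the crews beyond the sets $S_t\setminus H$. Hence, given $\mathcal G$, the events $\{S_t\cap H\neq\emptyset\}$ are independent, with probabilities $a(t)=a_{|S_t\setminus H|}$.

Let $z_t$ denote the true score. Let $z_t'$ be the score sent in Step 4 by the lowest-numbered corrupt member of $S_t$, decoded with its true pad. Put $z'_t=z_t$ if there is no such member or its entry is not a valid score. Both $z_t$ and $z_t'$ are $\mathcal G$-measurable. Define
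$$\bar e_t=\begin{cases}g_{a(t)}(z_t)\,\mathbf 1\{z_t'=z_t\}&\text{if }S_t\cap H\ne\emptyset,\\ f_{a(t)}(z_t')&\text{otherwise.}\end{cases}$$
If no false card is accepted and $j$'s checks pass, then $E_{H,i}=\prod_t\bar e_t$.

Write $w_a=(1-a)f_a+ag_a$. The conditional mean $\mathbb E[\bar e_t\mid\mathcal G]$ equals $w_{a(t)}(z_t)$ if $z'_t=z_t$, and $(1-a(t))f_{a(t)}(z_t')$ otherwise. By Lemma 1(ii) and $z_t\le\ell(x_t)$, it is at most $w_{a(t)}(\ell(x_t))$ in both cases. The function $x\mapsto w_a(\ell(x))$ is nonincreasing and has mean one under $\mathcal N(\hat d_i,1)$. The $x_t$ are independent of the crews, so
$$\mathbb E\prod_t\bar e_t\le\mathbb E\prod_tw_{a(t)}(\ell(x_t))\le1.$$
Markov's inequality gives $\Pr(\prod_t\bar e_t\ge T)\le1/T$. Wrong commitments thus cost $O(1)$ regret.

*Honest teams commit.* Suppose that everyone is honest and the best arm is unique. Condition on data satisfying $G$. In the slots of arm $i$, we have $x_t\sim\mathcal N(\delta,1)$ with $|\delta|\le\eta/2$. With probability $1-O(\Lambda e^{-\Omega(\ln^2\Lambda)})$, all these slots have $|\ell(x_t)|\le1/\gamma-\gamma$. In that case
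$$|z_t-\ell(x_t-\delta)|\le\gamma+\hat d_i\eta=O(\gamma).$$

The functions $\ln f_a$ and $\ln g_a$ are 1-Lipschitz and vanish at $0$. Replacing each $z_t$ by $\ell(x_t-\delta)$ therefore changes $\ln E_{H,i}$ by $O(\gamma\Lambda)$. The new terms are independent and have bounded variance. By Lemma 1(i), their means sum to $\nu_iI(\pi)\ge(1+\sqrt\gamma)\Lambda$. Since $\gamma=o(\sqrt\gamma)$ and $\gamma\Lambda\to\infty$, Chebyshev's inequality gives $\ln E_{H,i}\ge\Lambda$ with probability $1-o(1)$. A union bound over $(H,i)$ shows that everyone commits with probability $1-o(1)$.

*Solo play.* Each pull is chosen before that epoch's rewards are drawn. So, under any attack, the successive rewards that $j$ receives from the arms can be extended to independent i.i.d. sequences. Let $U_i$ count the requests for a suboptimal arm $i$ in the first $T$ steps of UCB on these sequences. An agent that goes solo pulls $i$ at most $\max\{n_{ij},U_i\}$ times in total.

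By [11, Theorem 8.1], $\sum_i\Delta_i\mathbb EU_i\le(1+o(1))\sum_i\Delta_i\Lambda/K(d_i)$. By [9, Theorem 2], which applies to any single-agent algorithm with subpolynomial regret on all instances, $\Pr(U_i\ge(1-\varepsilon)\Lambda/K(d_i))\to1$ for every $\varepsilon>0$. Together these give
$$\mathbb E\,|U_i-\Lambda/K(d_i)|=o(\Lambda).\tag{9}$$

Since $mJ\ge K$, (8) gives $\mathbb E(n_{ij}-\Lambda/K(d_i))_+=o(\Lambda)$. This also holds with tied best arms, where $n_{ij}=\lceil\sqrt\Lambda\rceil$ on $G$. Hence $\mathbb E\max\{n_{ij},U_i\}\le\Lambda/K(d_i)+o(\Lambda)$, which proves (5).

In an honest run with a unique best arm, $j$ goes solo with probability $o(1)$. So (9) gives $\mathbb E[U_i\mathbf 1\{j\text{ goes solo}\}]=o(\Lambda)$. Multiplying (8) by $\Delta_i$ and summing over agents and arms proves the bound on $R(T)$.

*Independent seeds.* Here $J_{\rm ind}\ge\rho K$, by taking $\alpha=0$, and (8) holds with $J_{\rm ind}$. The honest strings of Step 4 are functions of the rewards alone. So, given $\mathcal G$, the events $\{S_t\cap H\ne\emptyset\}$ are again independent, with the probabilities used in Step 6.

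For the true honest set $H$, these events are reported by honest agents, and their probabilities depend only on the public order of reporters. Thus $E_{H,i}$ does not depend on the schedules claimed by corrupt agents, and no authentication is needed. Take $z'_t$ to be the score sent by the reporter. In an honest run, the mean of the modified terms over a cycle of $m$ slots is the numerator of (4). The rest of the argument is unchanged. □

### Proof of Theorem 3

We use the concavity and monotonicity of $D$, and $D(0)=0$, throughout.

*Comparison with $D(\rho)$.* By Jensen's inequality and $\mathbb E|S|\ge1$,
$$I(\pi)\le D\big(\Pr(S\cap H\neq\emptyset)\big)\le D\big(\min\{1,\rho\,\mathbb E|S|\}\big)\le D(\rho)\,\mathbb E|S|.$$
Thus $J\le D(\rho)$.

A uniformly random reporter together with independent auditors forms a design. Given the reporter and $S\setminus H$, the probability that $S$ meets $H$ is $1$ or $1-(1-\alpha)^h$. The conditional mean of this probability given $|S\setminus H|=s$ is $a_s$. By Jensen's inequality, $I(\pi)$ is at least the numerator of (4). Thus $J_{\rm ind}\le J$.

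For $\alpha=1/m$ we have $1-(1-\alpha)^h\ge\rho(1-\rho/2)$. Since $K\ge D(\rho)$, the numerator of (4) is then at least
$$\big(\rho+(1-\rho)(1-\rho/2)\big)D(\rho)\ge\tfrac78D(\rho).$$
The denominator is below $2$, so $J_{\rm ind}\ge\frac7{16}D(\rho)$.

*The size of $D$.* The choices $y=q$ and $y=p$ give $D(a)\le\min\{K,aK_+\}$. For $d\ge1$, concavity and (6) give $D(a)\ge aK\ge aK_+/2$.

For $d\le1$, let $\tau=\mathrm{TV}(p,q)=2\Phi(d/2)-1\ge0.35d$, and let $v=\mathrm{TV}(p,y)$. Pinsker's inequality gives $\mathbb E_P\ln(p/y)\ge2v^2$. Also
$$\mathbb E_P\big(\ln(y/q)\big)_+\ge\mathbb E_P(1-q/y)_+\ge\mathrm{TV}(y,q)-v\ge\tau-2v.$$
Separating the cases $v\ge\tau/4$ and $v<\tau/4$, and using $K_+\le0.9d$, we obtain
$$D(a)\ge\min\{\tau^2/8,\ a\tau/2\}\ge\min\{K/33,\ aK_+/6\}.$$

*Small gaps.* Fix $a\in(0,1)$. Apply (10) below with $\lambda=\sqrt{1-a}=e^{-c}$. Where $|\ell|\le c$, the integrand equals $\ell+\lambda e^{-\ell}$, whose expectation over the whole line is $K+\lambda$. Elsewhere the integrand is at least $-c$. By the Cauchy–Schwarz inequality, as $d\to0$,
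$$K-D(a)\le\mathbb E_P\big[(c+|\ell|+e^{-\ell})\mathbf 1\{|\ell|>c\}\big]=e^{-\Omega(1/d^2)}.$$
Hence $\liminf_{d\to0}J_{\rm ind}/K\ge1/(1+(m-1)\alpha)$ for every $\alpha\in(0,1)$. Let $\alpha\to0$ and recall that $J\le K$.

*Large teams.* We have $\mathbb E_P\ln f_a(\ell)\ge0$ by Jensen's inequality, and $g_a(z)\ge(1-a)e^{z_+}$. So Lemma 1(i) gives $D(a)\ge a(K_++\ln(1-a))$. Taking $\alpha=m^{-1/2}$ in (4) yields $J_{\rm ind}\ge(1-o(1))\rho K_+$, while $J\le\rho K_+$. □

### Proof of Theorem 4

*The protocol.* Split the arms into two halves of size at most $\lceil n/2\rceil$. Since $m>n$, we can split the agents into two groups of size at least $\lceil n/2\rceil$. Let $\kappa$ be the least positive integer with $4^\kappa n^2\ln n\ge T$. For $k=1,\dots,\kappa$, put
$$\varepsilon_k=\frac{\sigma}{n2^k},\qquad c_k=\big\lceil18n^2\ln(6n^24^{\kappa-k})\big\rceil.$$

Initially all arms are active. Phase $k$ has four parts, one for each pair of a group and a half. Each part consists of $c_k$ blocks of $4^k$ epochs. Each active arm of the half is assigned, by a fixed rule, to a different member of the group. This reporter pulls it throughout the part. Every other agent draws a fresh uniformly random active arm for each block and pulls it throughout the block.

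The *value* of an arm in a block is the point of $(\mu_{\min}+\varepsilon_k\mathbb Z)\cap[\mu_{\min},\mu_{\max}]$ nearest to its average reward in that block. After the four parts, the reporters transmit their values in parallel as fixed-length strings. Meanwhile all pulls go to the first active arm. A bit takes two epochs: a pull, followed by either a broadcast or another pull.

Each active arm $i$ now has one report from each group, with medians $M_{i,1}$ and $M_{i,2}$. An agent *quits* if any of the following holds:

- a report is malformed;
- a report contradicts a block that the agent observed;
- $|M_{i,1}-M_{i,2}|>4\varepsilon_k$ for some active $i$.

Otherwise it deactivates every arm with $M_{i,1}<\max_{i'}M_{i',1}-12\varepsilon_k$. An agent that quits runs MOSS afresh on all arms, which adds regret at most $39\sigma\sqrt{nT}+nR_\mu$ [11, Theorem 9.1]. The horizon ends during or before phase $\kappa$.

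*Accuracy of a report.* Fix an agent $j$ that follows the protocol and has not quit. Condition on the history before phase $k$, and consider a report on arm $i$ from the other group.

Each true value is at most $\mu_i+2\varepsilon_k$ with probability at least $\Phi(1/n)\ge\frac12+\frac1{3n}$. By Hoeffding's inequality, at least $(\frac12+\frac1{6n})c_k$ true values satisfy this bound, except with probability $e^{-c_k/(18n^2)}$. The same holds for the lower bound $\mu_i-2\varepsilon_k$. When both counts are reached and fewer than $c_k/(6n)$ values are misreported, the median is within $2\varepsilon_k$ of $\mu_i$.

Nothing that $j$ broadcasts in this phase depends on its random choices of arms in this phase. These choices are therefore independent of the set of misreported blocks. If that set has size at least $c_k/(6n)$, then $j$ misses all of it with probability at most $(1-1/n)^{c_k/(6n)}\le e^{-c_k/(6n^2)}$.

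Call phase $k$ *bad* if $j$ completes it without quitting although some median from the other group is off by more than $2\varepsilon_k$. Its probability is at most $3ne^{-c_k/(18n^2)}\le4^{k-\kappa}$.

If $j$ does not quit and the phase is not bad, every $M_{i,1}$ is within $6\varepsilon_k$ of $\mu_i$. By induction, as long as no phase is bad, the best arms stay active and every arm surviving phase $k$ has gap at most $24\varepsilon_k$.

*Regret before quitting.* Let $T'=nT(2+R_\mu/\sigma)$. There are $O(\ln T')$ phases, $c_k=O(n^2\ln T')$, and each value takes $O(\ln T')$ bits. So phase 1 and all transmissions together cost $O(\Gamma)$. If $\kappa=1$ there is nothing else to count. Otherwise $4^{\kappa-1}n^2\ln n<T$, and the later phases that are not preceded by a bad phase cost at most
$$\sum_{k=2}^\kappa4c_k4^k\cdot24\varepsilon_{k-1}=O\Big(\sigma n\sum_{k\le\kappa}2^k(\ln n+\kappa-k)\Big)=O(\sigma\sqrt{T\ln n}).$$

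If the first bad phase is $k\ge2$, all arms that are active afterwards still have gap at most $24\varepsilon_{k-1}$. These events contribute at most
$$\sum_{k=2}^{\kappa}4^{k-\kappa}\cdot24\varepsilon_{k-1}T=O(\varepsilon_\kappa T)=O(\sigma\sqrt{T\ln n}).$$
A bad first phase contributes at most $4^{1-\kappa}T\mu_{\max}=O(\Gamma)$.

*Regret after quitting.* Adding the bound for MOSS proves (b). In an honest team, the agents quit only together, and only if one of the at most $2n$ medians of some phase $k$ is off by more than $2\varepsilon_k$. This has probability at most $\sum_k4ne^{-c_k/(18n^2)}\le1/n$. MOSS then adds $O(\sigma\sqrt T+R_\mu)$, which proves (a). □

### Proof of Proposition 1

(a) In the proof of Theorem 1, give each corrupt agent a fresh sample from $P$ whenever it pulls $i$. The divergence is then $K(d)$ times the expected number of pulls of $i$ by $H$. Its average over $H$ is $\rho K(d)N_i$. Conclude as before.

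(b) We use the two-instance argument familiar from [10]. Put $\Delta=16B/T$, $\mu_1=\mu_{\min}+\Delta$, and $\mu_i=\mu_{\min}$ for $i>1$. Fix $j$, and let $R_j\le B$ be its regret in the honest run. It pulls some arm $i>1$ at most $R_j/((n-1)\Delta)$ times in expectation.

Raise $\mu_i$ by $2\Delta\le R_\mu$, and use the attack from (a) with $H=\{j\}$. The divergence satisfies $\mathrm{KL}\le2\Delta R_j/(\sigma^2(n-1))$. By (7),
$$2B\ge\frac{\Delta T}4e^{-\mathrm{KL}}=4Be^{-\mathrm{KL}}.$$
So $\mathrm{KL}\ge\ln2$, and $R_j\ge\sigma^2(n-1)T\ln2/(32B)\ge\sigma^2(n-1)T/(50B)$. □

### The audit divergence

**Lemma 1.** *For $a\in[0,1]$, let $w_a=(1-a)f_a+ag_a$.*

*(i) $D(a)=\mathbb E_P[(1-a)\ln f_a(\ell)+a\ln g_a(\ell)]$.*

*(ii) The function $w_a$ is nondecreasing, $\mathbb E_Q\,w_a(\ell)=1$, and $(1-a)f_a(z')\le w_a(z)$ for all $z,z'$.*

*(iii) The function $D$ is concave, nondecreasing and continuous, with $D(0)=0$ and $D(1)=K$. The maxima (2) and (4) are attained and are continuous in $d$.*

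**Proof.** Substituting $\psi=\ln(p/y)$ in (1) gives
$$D(a)=\inf\big\{\mathbb E_P[\psi+a(\ell-\psi)_+]:\ \mathbb E_Pe^{-\psi}=1\big\}.$$
For $a=1$ the integrand is at least $\ell$, with equality at the feasible point $\psi=\ell$. So (i) and (ii) hold in that case. Now let $a<1$.

(i) For any $\lambda>0$, let $F$ be $e^\ell$ clipped to $[\lambda,\lambda/(1-a)]$. The convex function $\psi\mapsto\psi+a(\ell-\psi)_++\lambda e^{-\psi}$ has derivative $1-a-\lambda e^{-\psi}$ below $\ell$, and $1-\lambda e^{-\psi}$ above it. It is therefore minimized at $\psi=\ln F$, and
$$D(a)\ge\mathbb E_P\big[\ln F+a(\ell-\ln F)_++\lambda/F\big]-\lambda.\tag{10}$$
For the $\lambda$ in (3), the function $\ln F=\ln f_a(\ell)$ is feasible, so it attains the infimum. Since $\ln F+(\ell-\ln F)_+=\ln g_a(\ell)$, this proves (i).

(ii) Monotonicity is clear, and $(1-a)f_a(z')\le\lambda\le w_a(z)$. Checking the three ranges in (3) gives the identity
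$$w_a(z)=\lambda+e^z-\lambda e^z/f_a(z).$$
Since $e^\ell q=p$, we obtain $\mathbb E_Q\,w_a(\ell)=\lambda+1-\lambda\,\mathbb E_P[1/f_a(\ell)]=1$.

(iii) The function $D$ is an infimum of nondecreasing affine functions of $a$, and $0\le D(a)\le aK_+$. It is therefore concave, nondecreasing and $K_+$-Lipschitz. Hence (2) and (4) maximize continuous functions over compact sets.

The constraint on $\psi$ does not involve $d$. So replacing $d$ by $d'$ changes $D(a)$ by at most $\mathbb E_P|\ell_d-\ell_{d'}|$, uniformly in $a$. The numerators in (2) and (4) are averages of values of $D$, and the denominators are at least one. The same bound therefore holds for $J$ and $J_{\rm ind}$. □
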